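# Coverage Guarantees for Safe Disturbance Sets under Symmetric Output Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disturbance set is safe for a stable linear system if all the outputs it can generate satisfy given constraints. Existing methods compute such sets, but do not tell how much of the admissible region can be covered at best. In this paper, we study this question for observable systems without feedthrough, with disturbances acting on all $n_x$ states and an origin-symmetric convex body constraining the $n_y$ outputs. We prove that some safe disturbance set always has a reachable set containing the maximal output admissible set shrunk by a factor $O(n_x\sqrt{\log(2n_y)})$, whatever the eigenvalues and conditioning of the system. The factor improves to $O(n_x)$ if the output constraint is an ellipsoid, and to $O(\sqrt{n_x})$ if the admissible set is one. Examples show that the last two orders are optimal, and that the first is optimal up to the logarithmic term. Without symmetry, or with fewer disturbance directions than states, no bound in terms of the dimensions exists.

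**Index Terms.** Disturbance sets, Invariant sets, Constrained linear systems, Lossless systems.

## I. Introduction

Two invariant sets govern the behavior of a stable linear system under constraints. The maximal output admissible set [1] collects the states whose free response never violates the constraints, and is the basis of reference governors [2]. The minimal robust positive invariant (mRPI) set [3] is the closure of the set of states that persistent disturbances can reach from the origin. A disturbance set containing the origin is safe exactly when the second set lies inside the first.

Mulagaleti, Bemporad and Zanon [4] proposed to treat the disturbance set as the unknown, and to choose it so that the reachable outputs match an assigned set. They later reduced the conservatism of their method through implicit invariant sets [5]. Other approaches compute the largest safe scaling of a given shape [6], or the largest disturbance set tolerated by a given invariant set (see the review in [5]). These works explain how to search for a disturbance set. To our knowledge, it has not been asked *how good the best disturbance set is*.

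One might expect it to be arbitrarily bad. A fixed set acts without knowledge of the state, so it must excite the fast modes strongly without accumulating in the slow ones, and the modes may be nearly parallel. Indeed, the two simpler approaches above can lose an unbounded factor already with two states.

In this paper, we show that the best disturbance set loses only a factor that depends on the dimensions, provided that the constraint is a symmetric convex body and the disturbance can act on every state. We determine the worst case to be of order $n_x$, up to a term $\sqrt{\log(2n_y)}$. In particular, every symmetric invariant convex body of a stable $n\times n$ matrix is within a factor $O(n\sqrt{\log(2n)})$ of an mRPI set. Every invariant ellipsoid centered at the origin is within $O(\sqrt n)$ of one.

The closest quantitative result known to us is the comparison of peak and RMS gains by Boyd and Doyle [7], which concerns a system with a given input matrix. Combined with a duality argument, their type of estimate yields the factor $4n_x^2$. To reach the linear order, we split the frequency axis according to two local time scales of the system and assign one ellipsoid to each band. This step borrows the analytic partitions of unity of Bourgain and Kislyakov (see [8]), and the idea behind weighted Bernstein inequalities for model spaces [9]. We prove the versions that we need.

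Section II fixes the notation and recalls some classical inequalities. Section III defines the problem and states the main result. Section IV reduces it to lossless systems, for which Section V derives frequency-domain estimates. The disturbance set is constructed in Section VI. Section VII gives the lower bounds and discusses the assumptions.

## II. Notation and Preliminary Results

We denote the Euclidean norm by $|\cdot|$, its unit ball by $\mathcal B$, and the spectral and Frobenius norms by $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and the Pontryagin difference. A set $\mathcal X$ has support function $h_{\mathcal X}$ and polar $\mathcal X^\circ$. A *symmetric body* is a compact convex set $\mathcal X=-\mathcal X$ with nonempty interior. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\approx b$ if $a\lesssim b\lesssim a$.

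Integrals without a domain, and the norms $\|\cdot\|_p$, refer to normalized arc length on the unit circle $\mathbb T$. A function $f$ in the Hardy space $H^2$ has Taylor coefficients $f_t$, with $|f_t|\le\|f\|_1$. It is *real* if all $f_t$ are real. A *weight* is a measurable function on $\mathbb T$ that lies between two positive constants and is even, i.e., invariant under $\zeta\mapsto\bar\zeta$. Every weight is the modulus of a real outer function, which is invertible in $H^\infty$ [10].

The maximal function $Mf(\zeta)$ is the supremum of the averages of $|f|$ over arcs containing $\zeta$, and $\tilde f$ is the conjugate function. If a vector function $f$ is analytic near the closed unit disc and $p>0$, then $|f|^p$ is subharmonic, and hence
$$|f(s\zeta)|^p\le M(|f|^p)(\zeta),\qquad 0\le s\le 1,\ \zeta\in\mathbb T. \tag{1}$$

**Lemma 1** ([11], [12], [13]). Let $a$ and $f$ be weights.

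1. If $Ma\le Ka$ and $1<q<\infty$, then $M$ is bounded on $L^q(a)$ and on $L^q(a^{1-q})$, with bounds depending only on $K$ and $q$.
2. If $0<\beta<1$, then $M((Mf)^\beta)\le K_\beta(Mf)^\beta$, where $K_\beta$ depends only on $\beta$.
3. We have $\log Mf=c_0+\phi_1+\tilde\phi_2$ for a constant $c_0\in\mathbb R$ and real-valued functions with $\|\phi_1\|_\infty,\|\phi_2\|_\infty\lesssim1$. □

Part 1 is Muckenhoupt's theorem, and part 2 is due to Coifman and Rochberg. Part 3 combines their bound $\|\log Mf\|_{\rm BMO}\lesssim1$ with the Fefferman–Stein decomposition.

## III. Problem Definition and Main Result

We study the system
$$x(t+1)=Ax(t)+w(t),\qquad y(t)=Cx(t), \tag{2}$$
with $x,w\in\mathbb R^{n_x}$, subject to $y\in\mathcal Y\subset\mathbb R^{n_y}$. This is the model of [4] with no feedthrough and with an input matrix of full row rank, which we absorb into $w$. We abbreviate $n:=n_x$ and $m:=\operatorname{rank}C\le\min\{n_x,n_y\}$.

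**Assumption 1.** The spectral radius of $A$ is less than one, and $(A,C)$ is observable. □

**Assumption 2.** The set $\mathcal Y$ is a symmetric body. □

A *disturbance set* is a compact convex set $\mathcal W\ni0$. Its mRPI set and the maximal output admissible set are
$$\mathcal X_{\rm m}(\mathcal W):=\bigoplus_{t\ge0}A^t\mathcal W,\qquad \mathcal O:=\{x:CA^tx\in\mathcal Y\ \ \forall t\ge0\}.$$
The set $\mathcal O$ is a symmetric body with $A\mathcal O\subseteq\mathcal O$. We call $\mathcal W$ *safe* if $C\mathcal X_{\rm m}(\mathcal W)\subseteq\mathcal Y$. Since $A\mathcal X_{\rm m}(\mathcal W)\subseteq\mathcal X_{\rm m}(\mathcal W)$, this is equivalent to $\mathcal X_{\rm m}(\mathcal W)\subseteq\mathcal O$.

### A. The coverage ratio

We measure the best achievable coverage of $\mathcal O$ by
$$\gamma_*:=\inf\{\gamma>0:\ \mathcal X_{\rm m}(\mathcal W)\subseteq\mathcal O\subseteq\gamma\mathcal X_{\rm m}(\mathcal W)\text{ for some }\mathcal W\}.$$
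Call $\mathcal W$ *covering* if $\mathcal O\subseteq\mathcal X_{\rm m}(\mathcal W)$. For example, $\mathcal O$ itself is covering. Rescaling $\mathcal W$ gives
$$\gamma_*=\inf_{\mathcal W\text{ covering}}\ \max_{q\in\mathcal Y^\circ}h_{C\mathcal X_{\rm m}(\mathcal W)}(q). \tag{3}$$
Replacing $\mathcal W$ by $\frac12(\mathcal W\oplus(-\mathcal W))$ shows that symmetric sets suffice in (3).

**Theorem 1.** There is an absolute constant $c$ such that, under Assumptions 1 and 2:

1. $\gamma_*\le c\,n\sqrt{\log(2m)}$;
2. if $\mathcal Y$ is an ellipsoid, then $\gamma_*\le c\,n$;
3. if $\mathcal O$ is an ellipsoid, then $\gamma_*\le c\sqrt n$. □

The proof is completed in Section VI. For every $n$, Section VII gives single-output systems with $\gamma_*\ge 2n-1-\varepsilon$ for any $\varepsilon>0$, and a system with ellipsoidal $\mathcal O$ and $\gamma_*=\sqrt n$. Thus parts 2 and 3 have the optimal order, as does part 1 when the number of outputs is bounded. We have not determined whether the logarithm in part 1 is necessary.

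### B. Consequences for output matching

The problem in [4] compares the reachable outputs with $\mathcal Y$ itself. For $\operatorname{rank}C=n_y$, let $\gamma_{\mathcal Y}$ be the infimum of all $\gamma>0$ such that $\mathcal Y\subseteq\gamma C\mathcal X_{\rm m}(\mathcal W)$ for some safe $\mathcal W$. Let $p_{\mathcal Y}:=\min\{s>0:\mathcal Y\subseteq sC\mathcal O\}$, which depends only on the free response.

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $\operatorname{rank}C=n_y$. Then
$$p_{\mathcal Y}\le\gamma_{\mathcal Y}\le c\,n\sqrt{\log(2n_y)}\;p_{\mathcal Y}.$$
If $C=I$, then $p_{\mathcal Y}=\max_{t\ge0}\|A^t\|_{\mathcal Y}$, where $\|\cdot\|_{\mathcal Y}$ is the operator norm induced by $\mathcal Y$. □

*Proof.* Safe sets satisfy $C\mathcal X_{\rm m}(\mathcal W)\subseteq C\mathcal O$, which gives the lower bound. The definitions give $\gamma_{\mathcal Y}\le\gamma_*p_{\mathcal Y}$, and Theorem 1 applies. For $C=I$, the inclusion $\mathcal Y\subseteq s\mathcal O$ means that $A^t\mathcal Y\subseteq s\mathcal Y$ for all $t$. ∎

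Hence, for state constraints, transient growth is the only obstacle to matching, up to a factor that depends on the dimension. The next result shows that the polytopes with fixed normals used in [4] suffice, if the normals are chosen appropriately.

**Proposition 1.** Suppose Assumptions 1 and 2 hold with $\mathcal Y=\{y:Gy\le\mathbf 1\}$. Let $F_N$ stack the matrices $GC,GCA,\dots,GCA^N$. For every $\gamma>\gamma_*$ and all sufficiently large $N$, there is a safe polytope $\mathbb W=\{w:F_Nw\le\epsilon^w\}$ with $\mathcal O\subseteq\gamma\mathcal X_{\rm m}(\mathbb W)$. □

*Proof.* Take a covering $\mathcal W$ whose value in (3) is below $\gamma$. Let $\mathcal W_N\supseteq\mathcal W$ be the intersection of its supporting half-spaces with normals given by the rows of $F_N$. By observability $\mathcal W_{n-1}$ is bounded, so $\mathcal W_N$ is a covering polytope for $N\ge n-1$. For each row $G_i$ of $G$,
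$$h_{C\mathcal X_{\rm m}(\mathcal W_N)}(G_i^\top)\le h_{C\mathcal X_{\rm m}(\mathcal W)}(G_i^\top)+\sum_{t>N}h_{\mathcal W_{n-1}}\big((G_iCA^t)^\top\big).$$
The last sum tends to zero, so we can take $\mathbb W=\gamma^{-1}\mathcal W_N$ for large $N$. ∎

## IV. Reduction to Lossless Systems

### A. Averaging the constraints

We first replace the maximum in (3) by an average. For a probability measure $\nu$ on $\mathcal Y^\circ$, define $\Sigma_\nu:=\int_{\mathcal Y^\circ}qq^\top d\nu(q)$.

**Lemma 2.** Suppose Assumptions 1 and 2 hold. If for every $\nu$ with $\Sigma_\nu\succ0$ there is a covering $\mathcal W$ with $\int_{\mathcal Y^\circ}h_{C\mathcal X_{\rm m}(\mathcal W)}\,d\nu\le\gamma$, then $\gamma_*\le\gamma$. □

*Proof.* Convex Minkowski combinations of covering sets are covering. Hence the functions $h_{C\mathcal X_{\rm m}(\mathcal W)}$, with $\mathcal W$ covering, form a convex set $\mathcal H$ of nonnegative continuous functions on $\mathcal Y^\circ$. By (3), $\mathcal H$ is disjoint from the open convex set $\{h:\max h<\gamma_*\}$.

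A separating measure must be nonnegative, because the latter set is closed under subtracting nonnegative functions. After normalization, we obtain a probability measure $\nu$ under which every $h\in\mathcal H$ has mean at least $\gamma_*$. Let $\nu_0$ be uniform on $\mathcal Y^\circ$. The hypothesis applied to $(1-\varepsilon)\nu+\varepsilon\nu_0$ gives $(1-\varepsilon)\gamma_*\le\gamma$ for every $\varepsilon\in(0,1)$. ∎

Given such a measure $\nu$, set $C_\nu:=\Sigma_\nu^{1/2}C$. Then $(A,C_\nu)$ is observable, $\operatorname{rank}C_\nu=m$, and $|C_\nu A^tx|\le1$ for all $x\in\mathcal O$ and $t\geq0$. For a sum of ellipsoids $\mathcal W=\bigoplus_\iota R_\iota\mathcal B$, the Cauchy–Schwarz inequality gives
$$\int_{\mathcal Y^\circ}h_{C\mathcal X_{\rm m}(\mathcal W)}\,d\nu=\sum_{\iota,t}\int_{\mathcal Y^\circ}|q^\top CA^tR_\iota|\,d\nu\le\sum_{\iota,t}\|C_\nu A^tR_\iota\|_F. \tag{4}$$
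Renaming $C_\nu$ as $C$, our task is to cover
$$\mathcal O_2:=\{x:|CA^tx|\le1\ \ \forall t\ge0\}$$
while keeping the right-hand side of (4) small.

### B. Lossless completion

Choose state coordinates in which the observability Gramian is the identity. Then $I-A^\top A=C^\top C$, so $\|A\|\le1$, and $I-AA^\top$ also has rank $m$. Hence there is $B\in\mathbb R^{n\times m}$ such that
$$A^\top A+C^\top C=I,\qquad AA^\top+BB^\top=I. \tag{5}$$
This is the standard lossless completion. The transposed triple $(A^\top,C^\top,B^\top)$ also satisfies (5).

For $f\in H^2$, define $\Gamma f:=\sum_tA^tBf_t$. By (5) and stability, $\Gamma\Gamma^*=I$. Moreover, $\Gamma(\phi f)=\phi(A)\Gamma f$ for scalar $\phi\in H^\infty$. To a state $x\in\mathbb R^n$ we associate the real functions
$$\hat y(z):=C(I-zA)^{-1}x,\qquad \hat u(z):=B^\top(I-zA^\top)^{-1}x .$$
Here $\hat y_t=CA^tx$ and $\hat u=\Gamma^*x$.

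For $\zeta\in\mathbb T$ and $Z:=I-\zeta A$, (5) implies
$$Z^{-*}C^\top CZ^{-1}=Z^{-1}+Z^{-*}-I=Z^{-1}BB^\top Z^{-*}.$$
Since $\hat u(\bar\zeta)=B^\top Z^{-*}x$ and $\hat u$ is real, we obtain
$$\Gamma\hat u=x,\qquad\|\hat u\|_2=|x|,\qquad|\hat u|=|\hat y|\ \text{ on }\mathbb T. \tag{6}$$
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Taking traces in the same identity gives
$$\|Z^{-1}B\|_F^2=\sigma_0(\zeta):=\sum_{i=1}^nP_i(\zeta),\qquad P_i(\zeta):=\frac{1-|\lambda_i|^2}{|1-\lambda_i\zeta|^2}. \tag{7}$$
The function $\sigma_0$ is a weight with $\int\sigma_0=n$. It is the same for the transposed triple.

A single ellipsoid already gives a bound with an explicit constant.

**Proposition 2.** Under Assumptions 1 and 2, $\gamma_*\le4n^2$. □

*Proof.* Both Gramians equal $I$, so $\sum_s\|CA^s\|_F^2=\sum_s\|A^sB\|_F^2=n$. Separating even and odd times, as in the Hankel bound of [7], gives
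$$\sum_t\|CA^tB\|_F\le\sum_s\big(\|CA^s\|_F+\|CA^{s+1}\|_F\big)\|A^sB\|_F\le2n .$$
For $x\in\mathcal O_2$, the coefficient $\hat u_t=\sum_s(CA^{t+s}B)^\top\hat y_s$ therefore has norm at most $2n$. By (6), $\mathcal O_2\subseteq\mathcal X_{\rm m}(2nB\mathcal B)$. The claim follows from (4) and Lemma 2. ∎

## V. Frequency-Domain Estimates

Proposition 2 pays a factor $n$ twice, once for the size of the input and once for the output sum. In this section, we derive estimates that localize both quantities in frequency. Throughout, $A$ is stable and $(A,B,C)$ is any triple satisfying (5).

### A. Bounding output sums

**Lemma 3.** Let $\Lambda\in H^2$ be a real matrix function with $\kappa$ columns. For every $\tau>0$,
$$\sum_{t\ge0}\|CA^t\Gamma\Lambda\|_F\lesssim E\sqrt{\log(2\kappa)},\qquad E^2:=\int\Big(\tau+\frac{\sigma_0^2}{\tau}\Big)\|\Lambda\|^2 .\qquad\square$$

*Proof.* The sequence $a_t:=\|A^t\Gamma\Lambda\|_F$ is nonincreasing, and $a_0^2\le\int\|\Lambda\|_F^2\le\kappa E^2/\tau$. For $t\ge0$, the matrix $A^t\Gamma\Lambda$ is the $t$-th Fourier coefficient of $Z^{-1}B\Lambda(\bar\zeta)$. By Bessel's inequality and (7),
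$$(t+1)a_t^2\le\sum_{s\ge0}a_s^2\le\int\sigma_0\|\Lambda\|^2\le E^2/2. \tag{8}$$

Let $\theta$ be a real outer function with $|\theta|^2=\sigma_0$. Applying (8) to $\hat u/\theta$ and using (6) gives $\|A^t\theta(A)^{-1}\|\le(t+1)^{-1/2}$. Now write
$$A^{2t}\Gamma\Lambda=A^t\theta(A)^{-1}\cdot A^t\Gamma(\theta\Lambda)$$
and apply (8) to $\theta\Lambda$. This yields $a_{2t}^2\le(t+1)^{-2}\int\sigma_0^2\|\Lambda\|^2$. By monotonicity, $a_t\le2\sqrt\tau E/(t+1)$ for all $t$.

By (5), $\sum_{s\ge t}\|CA^s\Gamma\Lambda\|_F^2=a_t^2$. The times with $2^l\le t+1<2^{l+1}$ therefore contribute at most $b_l:=2^{l/2}a_{2^l-1}$ to the sum. The bounds above give
$$b_l\le E\sqrt{2^l\kappa/\tau},\qquad b_l\le2E\sqrt{\tau/2^l},\qquad\sum_lb_l^2\le2\sum_ta_t^2\le E^2 .$$
We use the first bound for $2^l<\tau/\kappa$ and the second for $2^l>\tau$. Both resulting sums are $\lesssim E$. At most $1+\log_2\kappa$ indices remain, and for them we use the third bound and the Cauchy–Schwarz inequality. ∎

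### B. Two time-scale functions

Define $d_i(\zeta):=|1-\lambda_i\zeta|$, $v:=\max_i1/d_i$, and the weights
$$\sigma_1:=\big(M(\sigma_0^{2/3})\big)^{3/2},\qquad\sigma_2:=\big(M((\sigma_0+v)^{1/4})\big)^4 .$$
They satisfy $\sigma_1\ge\sigma_0$ and $\sigma_2\ge\sigma_0+v\ge1/2$. The first will control output sums, and the second the size of inputs. The integral of $\sigma_2$ diverges as an eigenvalue approaches $\mathbb T$. However, only the geometric mean of the two weights will be needed.

**Lemma 4.** We have $\int\sigma_1\lesssim n$ and $\int\sqrt{\sigma_1\sigma_2}\lesssim n$. □

*Proof.* The first bound is Lemma 1.1 with $a=1$ and $q=3/2$.

The operator $Sf:=(M(f^{2/3}))^{3/4}$ is monotone and subadditive on nonnegative functions, and $\sqrt{\sigma_1}=S\sigma_0$. By Lemma 1.2, we may apply Lemma 1.1 with $a=\sqrt{\sigma_1}$ and $q=2$. This gives
$$\int\sqrt{\sigma_1\sigma_2}\lesssim\int\sqrt{\sigma_1(\sigma_0+v)}\le\int\sigma_1+\int\sqrt v\,S\sigma_0 .$$
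It remains to bound the last integral.

Let $\delta_i:=1-|\lambda_i|$, and choose $\zeta_i\in\mathbb T$ with $\lambda_i\zeta_i=|\lambda_i|$. With respect to arc distance, $d_i$ is 1-Lipschitz and $d_i(\zeta)\approx\delta_i+\operatorname{dist}(\zeta,\zeta_i)$. We have $P_i^{2/3}\lesssim\delta_i^{2/3}d_i^{-4/3}\le\delta_i^{1/3}/d_i$ and $\int P_i^{2/3}\lesssim\delta_i^{1/3}$. Using the first bound on arcs shorter than $d_i(\zeta)/2$ and the second on longer arcs, we obtain
$$SP_i\lesssim\delta_i^{1/4}d_i^{-3/4}. \tag{9}$$

Cut $\mathbb T$ at the points $\zeta_i$ and bisect each resulting arc. This produces at most $2n$ arcs $J$, each having a cut point $\zeta_J$ as an endpoint. Fix one, of length $\ell$, and parametrize it by the distance $s\in[0,\ell]$ from $\zeta_J$. Every cut point is at distance at least $s$ from the point with parameter $s$. Hence, with $d_i^0:=d_i(\zeta_J)$,
$$d_i\approx d_i^0+s,\qquad v\lesssim1/s\qquad\text{on }J .$$
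Call $i$ *near* if $d_i^0\le4\ell$, and let $f$ be the sum of $P_i$ over all other indices. Then $S\sigma_0\le Sf+\sum_{i\text{ near}}SP_i$.

*Contribution of $f$.* Within distance $2\ell$ of $\zeta_J$, the function $f$ varies by a factor of at most $9$. Take $\zeta,\zeta'\in J$ and an arc containing $\zeta$. If its length is at most $\ell$, the average of $f^{2/3}$ over it is $\lesssim f(\zeta')^{2/3}$. Otherwise, its union with $J$ is an arc that contains $\zeta'$ and is at most twice as long. Thus $Sf(\zeta)\lesssim Sf(\zeta')\le\sqrt{\sigma_1(\zeta')}$, and
$$\int_J\sqrt v\,Sf\lesssim\sqrt\ell\,\inf_J\sqrt{\sigma_1}\lesssim\Big(\int_J\sigma_1\Big)^{1/2}.$$
The sum over all $J$ is $\lesssim(2n\int\sigma_1)^{1/2}\lesssim n$.

*Contribution of a near index.* By (9), and since $\ell\ge d_i^0/4$,
$$\int_J\sqrt v\,SP_i\lesssim\int_0^\infty\frac{\delta_i^{1/4}\,ds}{s^{1/2}(d_i^0+s)^{3/4}}\lesssim\Big(\frac{\delta_i}{d_i^0}\Big)^{1/4}\lesssim\int_J\frac{\delta_i^{1/4}}{d_i^{5/4}} .$$
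For fixed $i$, the sum over the arcs for which $i$ is near is $\lesssim\int\delta_i^{1/4}d_i^{-5/4}\lesssim1$. Summing over $i$ concludes the proof. ∎

### C. Local energy of bounded responses

A response bounded by one can have arbitrarily large energy. We now show that, on the frequencies where $\sigma_2\le\tau$, it carries no more energy than a bounded signal of duration $O(\tau)$. Define $\omega_\tau:=\min\{1,\tau/\sigma_2\}$.

**Lemma 5.** For every $x\in\mathcal O_2$ and $\tau>0$, we have $\|\omega_\tau\hat y\|_2\lesssim\sqrt\tau$. □

*Proof.* Let $p:=2/17$ and $y^\#:=(MM(|\hat y|^p))^{1/p}$. Fix $T\ge1$, and set $r:=1-1/T$.

By Lemma 1.2, the weight $a:=\max\{1,(\sigma_2/T)^{1/8}\}$ satisfies $Ma\lesssim a$. Moreover, $a^{-16}=\omega_T^2$. Two applications of Lemma 1.1 with $q=17$ give
$$\|\omega_Ty^\#\|_2\lesssim\|\omega_T\hat y\|_2. \tag{10}$$

Next, we prove that
$$|\hat y(\zeta)-\hat y(r\zeta)|\lesssim\min\{1,\sigma_2(\zeta)/T\}\,y^\#(\zeta),\qquad\zeta\in\mathbb T. \tag{11}$$
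Let $b(z):=\prod_i(z-\bar\lambda_i)/(1-\lambda_iz)$. The function $\hat y$ is a vector polynomial of degree less than $n$ divided by $\prod_i(1-\lambda_iz)$. Hence $\hat y/b$ is analytic for $|z|\ge1$, including at infinity, and has modulus $|\hat y|$ on $\mathbb T$. Applying (1) to it in the variable $1/z$ gives
$$|\hat y(s\xi)|^p\le|b(s\xi)|^pM(|\hat y|^p)(\xi),\qquad s\ge1,\ \xi\in\mathbb T,$$
away from the poles of $b$.

Put $\varepsilon:=1/(8\sigma_2(\zeta))\le1/4$. For $|z-\zeta|\le3\varepsilon$ we have $|1-\lambda_iz|\ge d_i(\zeta)/2$. So $\hat y$ is analytic on this disc, and
$$|b(z)|^2=\prod_i\Big(1+\frac{(|z|^2-1)(1-|\lambda_i|^2)}{|1-\lambda_iz|^2}\Big)\le e^{36\varepsilon\sigma_0(\zeta)}\lesssim1 .$$
Together with (1), this gives $|\hat y(z)|^p\lesssim M(|\hat y|^p)(z/|z|)$ on the whole disc. Integrating in polar coordinates, the area average of $|\hat y|^p$ over the disc is $\lesssim y^\#(\zeta)^p$.

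By subharmonicity, $|\hat y(z)|\lesssim y^\#(\zeta)$ for $|z-\zeta|\le2\varepsilon$. By Cauchy's estimate, $|\hat y'(z)|\lesssim y^\#(\zeta)/\varepsilon$ for $|z-\zeta|\le\varepsilon$. This proves (11) when $1/T\le\varepsilon$. When $1/T>\varepsilon$, (11) follows directly from (1).

Since $|\hat y_t|\le1$, we have $\|\hat y(r\,\cdot)\|_2^2\le1/(1-r^2)\le T$. Also $\omega_\tau\min\{1,\sigma_2/T\}\le(\tau/T)\omega_T$. Thus (10) and (11) yield, for an absolute constant $c_1\ge1$,
$$\|\omega_\tau\hat y\|_2\le\sqrt T+c_1\frac\tau T\|\omega_T\hat y\|_2 .$$
The number $Q:=\sup_{\tau\ge1}\tau^{-1/2}\|\omega_\tau\hat y\|_2$ is at most $\|\hat y\|_2$, so it is finite. Taking $T=4c_1^2\tau$ gives $Q\le2c_1+Q/2$, and hence $Q\le4c_1$. For $\tau<1$, the claim follows from $\omega_\tau\le2\tau\omega_1$. ∎

### D. A causal partition of the frequency axis

Inputs can only be filtered by analytic functions, so indicator functions of frequency bands are not available. The following substitute is a version of the construction described in [8]. Define $\eta(s):=\min\{s,1/s\}$.

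**Lemma 6.** Let $\sigma\in\{\sigma_1,\sigma_2\}$. There are real functions $\varphi_j\in H^\infty$, $j\in\mathbb Z$, such that $|\varphi_j|\lesssim\eta(\sigma/2^j)^4$ on $\mathbb T$ and $\sum_j\varphi_j=1$. The series converges absolutely in $H^\infty$. □

*Proof.* By Lemma 1.3, $\log\sigma=c_0+\phi_1+\tilde\phi_2$ with $\|\phi_1\|_\infty,\|\phi_2\|_\infty\le K$ for an absolute $K$. Taking even parts, we may assume that $\phi_2$ is odd. Then $\Phi:=c_0+\tilde\phi_2-i\phi_2$ is a real function in $H^\infty$. It satisfies $|\operatorname{Im}\Phi|\le K$ in the disc and $|\operatorname{Re}\Phi-\log\sigma|\le K$ on $\mathbb T$.

With $\alpha:=\pi/(2K)$, the function $e^{\alpha\Phi}$ has nonnegative real part, and its modulus on $\mathbb T$ is $\approx\sigma^\alpha$. Let $N:=\lceil4/\alpha\rceil$ and $\psi(z):=z^N/(1+z)^{2N}$. For $z\neq0$ with $\operatorname{Re}z\ge0$, we have $|\psi(z)|\le\eta(|z|)^N$. Rotating the ray of integration shows that
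$$c_2:=\int_0^\infty\psi(\tau^{-\alpha}z)\frac{d\tau}\tau>0$$
does not depend on such $z$. The functions
$$\varphi_j:=\frac1{c_2}\int_{2^j}^{2^{j+1}}\psi(\tau^{-\alpha}e^{\alpha\Phi})\frac{d\tau}\tau$$
therefore sum to one and satisfy the bound. Convergence is absolute because $\sigma$ lies between two positive constants. ∎

## VI. Construction of the Disturbance Set

We now assemble the estimates. We will use that, for all $s>0$,
$$\sum_{j\in\mathbb Z}2^{j\beta}\eta(s/2^j)^2\lesssim s^\beta,\qquad\beta\in\{0,\tfrac12,1\}. \tag{12}$$

### A. General and ellipsoidal output constraints

**Theorem 2.** Suppose $A$ is stable and (5) holds with $B\in\mathbb R^{n\times m}$. Then there are countably many real matrices $R_\iota$ such that $\mathcal W:=\bigoplus_\iota R_\iota\mathcal B$ is compact, $\mathcal O_2\subseteq\mathcal X_{\rm m}(\mathcal W)$, and
$$\sum_{\iota,t}\|CA^tR_\iota\|_F\lesssim n\sqrt{\log(2m)},\qquad\max_{|q|\le1}\sum_{\iota,t}|q^\top CA^tR_\iota|\lesssim n. \tag{13}$$
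□

*Proof.* Let $\varphi_j^{(1)}$ and $\varphi_k^{(2)}$ be the partitions of Lemma 6 for $\sigma_1$ and $\sigma_2$. For $\iota=(j,k)\in\mathbb Z^2$, define
$$\eta_\iota:=\eta(\sigma_1/2^j)\,\eta(\sigma_2/2^k),\qquad\mu_\iota:=\int\eta_\iota^2 .$$
Let $f_\iota$ be a real outer function with modulus $\eta_\iota^2$, and let $g_\iota:=\varphi_j^{(1)}\varphi_k^{(2)}/f_\iota$. Then $g_\iota\in H^\infty$ is real, $|g_\iota|\lesssim\eta_\iota^2$, and $\sum_\iota f_\iota g_\iota=1$.

*Size of the inputs.* Let $x\in\mathcal O_2$. Since $\eta_\iota\le\omega_{2^k}$, (6) and Lemma 5 give
$$|(g_\iota\hat u)_t|\le\|g_\iota\hat u\|_1\lesssim\|\eta_\iota\|_2\,\|\eta_\iota\hat y\|_2\lesssim\sqrt{2^k\mu_\iota}.$$
Let $c_3$ be the absolute constant in this estimate, and set
$$R_\iota:=c_3\sqrt{2^k\mu_\iota}\;f_\iota(A)B .$$
These matrices do not depend on $x$.

*Output sums.* Apply Lemma 3 with $\Lambda=f_\iota I_m$ and $\tau=2^j$. Since $\eta_\iota\le1$ and $\sigma_0\eta_\iota\le2^j$, we have $E^2\le2^{j+1}\mu_\iota$. Hence
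$$\sum_t\|CA^tR_\iota\|_F\lesssim2^{(j+k)/2}\mu_\iota\sqrt{\log(2m)}.$$
For $|q|\le1$, apply Lemma 3 to the transposed triple and the single column $\Lambda=f_\iota q$. This gives
$$\sum_t|q^\top CA^tR_\iota|\lesssim2^{(j+k)/2}\mu_\iota .$$
By (12) and Lemma 4,
$$\sum_\iota2^{(j+k)/2}\mu_\iota\lesssim\int\sqrt{\sigma_1\sigma_2}\lesssim n,$$
which proves (13). Since $\|R_\iota\|_F^2=\sum_t\|CA^tR_\iota\|_F^2$, it also follows that $\sum_\iota\|R_\iota\|_F<\infty$. Thus $\mathcal W$ is compact.

*Covering.* For $x\in\mathcal O_2$,
$$x=\Gamma\hat u=\sum_\iota f_\iota(A)\Gamma(g_\iota\hat u)=\sum_tA^t\sum_\iota f_\iota(A)B\,(g_\iota\hat u)_t .$$
Each term $f_\iota(A)B(g_\iota\hat u)_t$ lies in $R_\iota\mathcal B$. So the double series converges absolutely and the inner sum lies in $\mathcal W$. Therefore $x\in\mathcal X_{\rm m}(\mathcal W)$. ∎

*Proof of Theorem 1, parts 1 and 2.* For part 1, take any $\nu$ as in Lemma 2 and apply Theorem 2 to the lossless completion of $(A,C_\nu)$. The resulting set is covering because $\mathcal O\subseteq\mathcal O_2$. The claim follows from (4), the first bound in (13), and Lemma 2.

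For part 2, choose output coordinates in which $\mathcal Y=\mathcal B$, so that $\mathcal O=\mathcal O_2$. The claim follows from (3) and the second bound in (13). ∎

### B. Invariant ellipsoids

In this case one partition suffices, and the bands combine almost orthogonally.

*Proof of Theorem 1, part 3.* Choose state coordinates in which $\mathcal O=\mathcal B$. By invariance, $\|A\|\le1$. We must find $\mathcal W$ with $\mathcal B\subseteq\mathcal X_{\rm m}(\mathcal W)\subseteq c\sqrt n\,\mathcal B$. This requirement does not involve the output, so we may choose $B$ and a new $C$ that satisfy (5).

Let $\eta_j:=\eta(\sigma_1/2^j)$ and $\mu_j:=\int\eta_j^2$. Let $f_j$ be a real outer function with modulus $\eta_j^2$, and let $g_j:=\varphi_j^{(1)}/f_j$. For $|x|\le1$, (6) gives
$$|(g_j\hat u)_t|\le\|g_j\|_2\le c_4\sqrt{\mu_j}$$
with $c_4$ absolute. Set $\mathcal W:=\bigoplus_jc_4\sqrt{\mu_j}\,f_j(A)B\mathcal B$. This set is compact, since $\|f_j(A)B\|\le\sqrt{\mu_j}$ and $\sum_j\mu_j\lesssim1$. The covering argument of Theorem 2 gives $\mathcal B\subseteq\mathcal X_{\rm m}(\mathcal W)$.

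Now let $|q|=1$, and let $\hat u_q$ be the input associated by (6) with the state $q$ of the transposed triple. Then $\|\hat u_q\|_2=1$. Lemma 3 for that triple, with $\Lambda=f_j\hat u_q$ and $\tau=2^j$, gives
$$\sum_t|q^\top A^tf_j(A)B|\lesssim2^{j/2}\|\eta_j\hat u_q\|_2 .$$
By the Cauchy–Schwarz inequality, (12) and Lemma 4,
$$h_{\mathcal X_{\rm m}(\mathcal W)}(q)\lesssim\Big(\sum_j2^j\mu_j\Big)^{1/2}\Big(\sum_j\|\eta_j\hat u_q\|_2^2\Big)^{1/2}\lesssim\Big(\int\sigma_1\Big)^{1/2}\lesssim\sqrt n .\qquad∎$$

## VII. Examples

The first two examples give lower bounds, and the third concerns the assumptions. We denote the coordinate vectors by $e_i$.

### A. Separated time scales

Let $A=\operatorname{diag}(a_1,\dots,a_n)$ with $a_i=1-\varepsilon^i$ and $0<\varepsilon<1$. Let $C=\mathbf 1^\top$ and $\mathcal Y=[-1,1]$. Since $0<a_i\le a_n<1$, the set $\mathcal O$ contains $e_n$ and the vectors $2e_i-e_n$ for $i<n$.

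Let $\mathcal W$ be symmetric and covering, and put $\beta_i:=h_{\mathcal X_{\rm m}(\mathcal W)}(e_i)=\varepsilon^{-i}h_{\mathcal W}(e_i)$. Then $\sum_i\beta_i\ge2n-1$. Each sequence $\pi_i(t):=\varepsilon^ia_i^t$ is a probability distribution on $t\ge0$. For all $i$ and $t$,
$$h_{\mathcal W}(A^t\mathbf 1)\ge\pi_i(t)\beta_i-\sum_{j\ne i}\pi_j(t)\beta_j .$$
The time windows $[\varepsilon^{1/2-i},\varepsilon^{-1/2-i})$ are disjoint. The distribution $\pi_i$ gives the $i$-th window mass at least $1-\vartheta$, where $\vartheta\to0$ as $\varepsilon\to0$. Using the $i$-th inequality on the $i$-th window and summing, we obtain
$$\gamma_*\ge(1-2\vartheta)(2n-1).$$
The linear loss therefore occurs already with a diagonal matrix and a single output.

### B. A delay line

Let $Ae_i=e_{i+1}$ for $i<n$ and $Ae_n=0$. Let $C=I$, and let $\mathcal Y$ be the unit $p$-norm ball, $1\le p<\infty$. Then $\mathcal O=\mathcal Y$.

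A symmetric covering set contains a vector $w$ with $w_1\ge1$. The $i$-th coordinate of $\sum_{t<n}s_tA^tw$ equals $s_{i-1}w_1$ plus terms involving only $s_0,\dots,s_{i-2}$. We can therefore choose signs $s_t=\pm1$ successively so that every coordinate has modulus at least one. Hence $\gamma_*\ge n^{1/p}$. The segment $[-e_1,e_1]$, whose mRPI set is the unit cube, attains equality.

For $p=2$, this matches Theorem 1.3. For $p=1$, it gives $p_{\mathcal Y}=1$ and $\gamma_{\mathcal Y}=n$ in Corollary 1.

### C. Role of the assumptions

Let $A=\operatorname{diag}(0,1-\delta)$ with $0<\delta<1$, and let $C=I$. In both cases below $\mathcal O=\mathcal Y$, and every point $w$ of a safe set satisfies $|w_2|\le\delta$.

1. *Without symmetry.* Let $\mathcal Y=\{y:0\le y_1\le y_2\le1\}$. A safe set lies in $\mathcal Y$, so $w_1\le\delta$. Then $x_1\le\delta$ on its mRPI set, and $\gamma_*\ge1/\delta$.
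2. *With a single disturbance direction.* Let $\mathcal Y=[-1,1]^2$, and restrict $w$ to multiples of $(1,1)^\top$. The system is controllable, and one pulse reaches the corner $(1,1)^\top$ without violating the constraints. Yet $|x_1|\le\delta$ on every safe mRPI set, so the ratio is at least $1/\delta$.

**Remark 1.** The simpler designs mentioned in Section I admit no such guarantee, even under Assumptions 1 and 2. For the matrix $A$ above and $\mathcal Y=[-1,1]^2$, the largest safe multiple of $\mathcal O$ is $\delta\mathcal O$, whose ratio is $1/\delta$. For the delay line with $n=p=2$, the largest disturbance set that keeps $\mathcal O$ invariant is $\mathcal O\ominus A\mathcal O=\{0\}$. □

## VIII. Conclusions

For stable observable systems without feedthrough, with a symmetric body as output constraint and disturbances on every state, a fixed safe disturbance set can cover the maximal output admissible set up to a factor that depends only on the dimensions. The worst-case factor has order $n_x$ for ellipsoidal output constraints or boundedly many outputs, and order $\sqrt{n_x}$ for invariant ellipsoids. For general symmetric constraints, a gap of $\sqrt{\log(2n_y)}$ remains between the bounds. It enters only through the number of columns in Lemma 3. Closing this gap, and finding the best constants, are left open.
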